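\documentclass[a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{\Large A Short Derivation of the Influence Function of Penalized Regression Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The influence function of the lasso is usually derived through the coordinate descent algorithm or through smooth approximations of the penalty. We show that neither is needed. Near the model distribution, the lasso functional is given exactly by one least squares correction, and substituting this expression into the optimality condition verifies it. The influence function can then be read off. The argument also proves that the derivative exists, and it covers precisely the models for which the known formula is valid. At the normal model, contaminated sparse least trimmed squares (LTS) is itself a lasso, so its influence function follows as a corollary, for any number of predictors. Smooth penalized M-functionals need a single linearization.
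\end{abstract}

\section{Introduction}

Suppose that a response $y$ is regressed on a vector $x$ of $p$ predictors. The lasso \citep{Tib} adds an $L_1$-penalty to the least squares criterion, which sets some coefficients to zero. To limit the effect of outliers, one may replace the squared loss by another function, which gives a penalized M-estimator. One may also discard the largest residuals, which gives sparse LTS \citep{Alfons}.

\citet{OCA} computed the influence functions of these estimators. We take as their main theorem the formula for the lasso in multiple regression (their Proposition 5.3), which shows that the lasso is not robust. Their proof solves the lasso for one predictor and differentiates one update of the coordinate descent algorithm. It then invokes the convergence of that algorithm \citep{Tseng} for the zero coefficients, and differentiates the first-order condition for the others. Differentiability of the functional is presupposed. They obtain the formula a second time as a limit over smooth penalties.

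\citet{AM} developed the second approach for general penalized M-estimators. He defines the influence function as a limit of influence functions of approximating estimators, and identifies it with a derivative in the sense of distributions. \citet{Louvet} proceed in this way for the graphical lasso. For a related sparse estimator, \citet{Shin} take the ordinary derivative along a branch with stable support. Directional derivatives of the sample lasso with respect to the response and the penalty parameter were obtained by \citet{Berk} with tools from variational analysis.

Here we write down the contaminated solution and check it. This takes a few lines, and the only limit involved is that of a matrix inverse. No algorithm, smoothing or implicit function theorem is used, and no result from the literature is assumed. The device of solving on a fixed support and then checking optimality is not ours. It is familiar from support recovery \citep{Fuchs, Wainwright}, and from solution paths in the weight of one observation \citep{Garrigues, Jiao}, which are the closest sample versions of our formula. Our contribution is to apply it to an arbitrary measure near the model. This gives the influence function of the lasso at once. It also gives that of sparse LTS, for which \citet{OCA} needed repeated use of the Leibniz rule and mixed derivatives of a quantile.

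Section \ref{sec:fun} introduces the functionals. Section \ref{sec:M} deals with smooth losses and penalties. The main theorem is in Section \ref{sec:lasso}, which does not depend on Section \ref{sec:M}. Section \ref{sec:LTS} applies it to sparse LTS, and Section \ref{sec:con} discusses the scope of the results. Proofs are collected in the appendix.

\section{Functionals}
\label{sec:fun}

Let $H_0$ be the distribution of $(x,y)$ in the model $y=x'\beta_0+e$, where the error $e$ is centered and independent of $x$. We assume finite second moments and fix $\lambda\geq0$. The penalized M-functional with loss $\rho$ and penalty $J$ is
\begin{align}
\beta_M(H)=\argmin_{\beta\in\R^p}\ \E_H[\rho(y-x'\beta)]+2\lambda\sum_{j=1}^pJ(\beta_j).
\label{eq:M}
\end{align}
The lasso functional $\beta_{LASSO}(H)$ minimizes
\begin{align}
Q(\beta,H)=\E_H[(y-x'\beta)^2]+2\lambda\sum_{j=1}^p|\beta_j|.
\label{eq:lasso}
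\end{align}
In \eqref{eq:lasso} we allow $H$ to be any finite nonnegative measure with finite second moments, and $\E_H$ denotes its integral. For $0<\alpha<1$, the sparse LTS functional $\beta_{spLTS}(H)$ minimizes
\begin{align}
T(\beta,H)=\E_H\big[(y-x'\beta)^2I_{[|y-x'\beta|\leq q(\beta,H)]}\big]+\alpha\lambda\sum_{j=1}^p|\beta_j|,
\label{eq:LTS}
\end{align}
where $q(\beta,H)$ is the $\alpha$-quantile of $|y-x'\beta|$ under the distribution $H$.

We write
\[
\Sigma(H)=\E_H[xx'],\qquad \Sigma=\Sigma(H_0),\qquad s(\beta,H)=\E_H[x(y-x'\beta)],
\]
and call $s(\beta,H)$ the score. The following optimality condition is classical \citep[e.g.][]{Fuchs}. It comes from expanding a square, and we include the proof.

\begin{lemma}
\label{lem:opt}
A vector $\beta$ minimizes $Q(\cdot,H)$ if and only if $s=s(\beta,H)$ satisfies
\begin{align}
s_j=\lambda\sign(\beta_j)\ \text{ if }\beta_j\neq0,\qquad |s_j|\leq\lambda\ \text{ if }\beta_j=0.
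\label{eq:opt}
\end{align}
In that case, for all $\gamma\in\R^p$,
\begin{align}
Q(\gamma,H)-Q(\beta,H)=(\gamma-\beta)'\Sigma(H)(\gamma-\beta)+2\sum_{j=1}^p(\lambda|\gamma_j|-s_j\gamma_j),
\label{eq:gap}
\end{align}
and every term on the right is nonnegative.
\end{lemma}

\section{The Influence Function}
\label{sec:M}

Fix a point $(x_0,y_0)$ and put $H_\epsilon=(1-\epsilon)H_0+\epsilon\delta_{(x_0,y_0)}$. The influence function of a functional $\beta$ is
\[
IF((x_0,y_0),\beta,H_0)=\lim_{\epsilon\downarrow0}\frac{\beta(H_\epsilon)-\beta(H_0)}{\epsilon}.
\]
In each section, $b$ denotes the value at $H_0$ of the functional under study.

Let $\rho$ and $J$ be twice differentiable, with $\psi=\rho'$. As in the computation of \citet{OCA}, suppose that $\E_{H_0}[\rho(y-x'\beta)]$ can be differentiated twice under the expectation near $b$. Define
\begin{align*}
A&=\E_{H_0}[\psi'(y-x'b)xx']+2\lambda\diag(J''(b_1),\ldots,J''(b_p)),\\
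G(\beta)&=\psi(y_0-x_0'\beta)x_0-\E_{H_0}[\psi(y-x'\beta)x].
\end{align*}

\begin{prop}
\label{prop:M}
If $A$ is invertible and $\beta_M(H_\epsilon)\to b$ as $\epsilon\downarrow0$, then the influence function exists and
\begin{align}
IF((x_0,y_0),\beta_M,H_0)=A^{-1}G(b).
\label{eq:IFM}
\end{align}
\end{prop}

This is Proposition 4.1 of \citet{OCA}. Their proof presupposes that $\epsilon\mapsto\beta_M(H_\epsilon)$ is differentiable. We use only continuity at zero, without which there is no influence function.

\section{The Influence Function of the Lasso}
\label{sec:lasso}

Let $b$ minimize $Q(\cdot,H_0)$, and order the predictors so that $b_j\neq0$ exactly for $j\leq k$. We write $z_{1:k}$ for the first $k$ entries of a vector $z$, and $\Sigma_k(H)=\E_H[x_{1:k}x_{1:k}']$. For $k=0$ these blocks are absent. Put
\[
c=s(b,H_0),\qquad d(H)=s(b,H)-c,\qquad g=x_0(y_0-x_0'b)-c.
\]
The score is affine in $\beta$ and linear in $H$, so
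\begin{align}
s(b+h,H)=c+d(H)-\Sigma(H)h\qquad\text{and}\qquad d(H_\epsilon)=\epsilon g.
\label{eq:score}
\end{align}
Thus passing from $H_0$ to $H$ shifts the score by $d(H)$. To restore optimality, it is enough to cancel this shift in the first $k$ coordinates.

\begin{theorem}
\label{thm:main}
Assume that $\Sigma_k(H_0)$ is invertible and that
\begin{align}
|c_j|<\lambda\qquad\text{for all }j>k.
\label{eq:strict}
\end{align}
Whenever $(\Sigma(H),d(H))$ is close enough to $(\Sigma,0)$, the lasso functional at $H$ is unique and
\begin{align}
\beta_{LASSO}(H)=b+\begin{pmatrix}\Sigma_k(H)^{-1}d(H)_{1:k}\\0_{p-k}\end{pmatrix}.
\label{eq:exact}
\end{align}
In particular, the influence function exists at every $(x_0,y_0)$ and equals
\begin{align}
&IF((x_0,y_0),\beta_{LASSO},H_0)\notag\\
&\qquad=\begin{pmatrix}\big(\E_{H_0}[x_{1:k}x_{1:k}']\big)^{-1}\Big((x_0)_{1:k}(y_0-x_0'b)-\E_{H_0}[x_{1:k}(y-x'b)]\Big)\\0_{p-k}\end{pmatrix}.
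\label{eq:IF}
\end{align}
For $\lambda=0$ the statement also holds with $k=p$ when some entries of $b$ vanish.
\end{theorem}

Equation \eqref{eq:IF} is the formula in Proposition 5.3 of \citet{OCA}. It is unbounded as soon as $k\geq1$. The full matrix $\Sigma$ may be singular, and the regression structure of $H_0$ plays no role.

By Lemma \ref{lem:opt} we always have $|c_j|\leq\lambda$, so \eqref{eq:strict} excludes only ties. This condition does not appear in the original statement. It is needed in the original proof, where a lemma that requires $|c_j|<\lambda$ is applied after deriving $|c_j|\leq\lambda$. Without it the formula is false. For example, let $p=1$, $\Sigma=1$ and $\beta_0=\lambda>0$, so that $b=0$ and \eqref{eq:IF} gives zero. For $(x_0,y_0)=(1,\lambda+1)$ the score is $s(\beta,H_\epsilon)=\lambda+\epsilon-\beta$. Hence $\beta_{LASSO}(H_\epsilon)=\epsilon$, and the influence function equals one.

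The next lemma is not needed for the theorem. It shows that \eqref{eq:strict} costs no generality, and gives the correct answer at a tie.

\begin{lemma}
\label{lem:ties}
Let $\Sigma_k(H_0)$ be invertible.
\begin{enumerate}
\item[(a)] If \eqref{eq:IF} holds for every $(x_0,y_0)$, then \eqref{eq:strict} holds.
\item[(b)] If $\Sigma$ is invertible, then, with or without ties, the influence function of the lasso is the minimizer of $u'\Sigma u-2g'u$ over the convex cone
\[
K=\{u\in\R^p:\ c_ju_j=\lambda|u_j|\text{ for all }j>k\}.
\]
\end{enumerate}
\end{lemma}

Quadratic problems over a cone, as in (b), are the usual form of directional derivatives in parametric optimization \citep{BS}; see \citet{Berk} for the sample lasso.

\section{The Influence Function of Sparse LTS}
\label{sec:LTS}

In this section $x\sim\mathcal N(0,\Sigma)$ with $\Sigma$ invertible, and $e\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$. For $p=1$ this is the setting of \citet{OCA}. The residual $y-x'\beta$ is then centered normal, with variance $\sigma^2(\beta)=\sigma^2+(\beta-\beta_0)'\Sigma(\beta-\beta_0)$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put
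\[
q_t=\Phi^{-1}\Big(\frac{1+t}{2}\Big),\qquad C(t)=\int_0^tq_v^2\,dv,\qquad \kappa=C(\alpha)=\alpha-2q_\alpha\phi(q_\alpha).
\]
Since $t\mapsto q_t\sigma(\beta)$ is the quantile function of $|y-x'\beta|$,
\begin{align}
\E_{H_0}\big[(y-x'\beta)^2I_{[|y-x'\beta|\leq q_t\sigma(\beta)]}\big]=C(t)\,\E_{H_0}[(y-x'\beta)^2].
\label{eq:trim}
\end{align}
Trimming therefore multiplies the expected squared loss by a constant. Hence $b=\beta_{spLTS}(H_0)$ is the lasso functional with penalty parameter $\mu=\alpha\lambda/(2\kappa)$, and its score is $c=\Sigma(\beta_0-b)$.

\citet{OCA} use \eqref{eq:trim} to compute the functional at $H_0$. We observe that it also determines the functional at $H_\epsilon$. Let
\[
r_0=\frac{y_0-x_0'b}{\sigma(b)},\qquad w=I_{[|r_0|\leq q_\alpha]},\qquad
a_i(\epsilon)=\frac{1-\epsilon}{\kappa}\,C\Big(\frac{\alpha-\epsilon i}{1-\epsilon}\Big)\quad(i=0,1).
\]
The contaminating point takes up mass $\epsilon w$ of the retained mass $\alpha$, and the normal component supplies the rest.

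\begin{lemma}
\label{lem:red}
If $|r_0|\neq q_\alpha$, then for all small $\epsilon$ the functional $\beta_{spLTS}(H_\epsilon)$ is unique. It equals the lasso functional with penalty parameter $\mu$ at the measure
\[
M_\epsilon=a_w(\epsilon)H_0+\frac{\epsilon w}{\kappa}\,\delta_{(x_0,y_0)}.
\]
\end{lemma}

This is a population counterpart of the fact that the sparse LTS estimator is a lasso fit to a subsample \citep{Alfons}. We can now apply Theorem \ref{thm:main}.

\begin{cor}
\label{cor:LTS}
Let $k$ be as in Theorem \ref{thm:main}, let $|c_j|<\mu$ for all $j>k$, and let $|r_0|\neq q_\alpha$. Then the last $p-k$ entries of $IF((x_0,y_0),\beta_{spLTS},H_0)$ are zero, and the first $k$ are
\begin{align}
\Sigma_k(H_0)^{-1}\left(\frac{w}{\kappa}\,x_0(y_0-x_0'b)-\Big(1+\frac{q_\alpha^2(w-\alpha)}{\kappa}\Big)\Sigma(\beta_0-b)\right)_{1:k}.
\label{eq:IFLTS}
\end{align}
\end{cor}

For $p=1$ the influence function is thus zero if $|\beta_0|<\mu/\Sigma$. If $|\beta_0|>\mu/\Sigma$ or $\lambda=0$, it equals
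\begin{align}
(b-\beta_0)-\frac{q_\alpha^2(w-\alpha)(\beta_0-b)}{\kappa}+\frac{w\,x_0(y_0-x_0b)}{\kappa\,\Sigma}.
\label{eq:IFLTS1}
\end{align}
These are the two branches in Lemma 6.1 of \citet{OCA}. That lemma also assigns values in the boundary cases $|\beta_0|=\mu/\Sigma>0$ and $|r_0|=q_\alpha$. The examples at the end of the appendix show that those values are not correct in general. For unpenalized LTS in multiple regression, see \citet{Zuo}.

\section{Conclusion}
\label{sec:con}

The influence functions of the lasso and of sparse LTS both follow from the exact expression \eqref{eq:exact}, which is checked by substitution. Differentiability and the stability of the zero coefficients come out of this check and need no separate argument. For smooth M-functionals the original computation was already short. There the gain is mainly that differentiability is proved.

The exact expression relies on the quadratic loss, so it does not replace the general framework of \citet{AM}. The reduction of sparse LTS relies on normality through \eqref{eq:trim}. As in \citet{OCA}, the penalty parameter is held fixed, and so is the scale in \eqref{eq:M}.

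\appendix
\section*{APPENDIX - Proofs}

\begin{proof}[Proof of Lemma \ref{lem:opt}]
Expanding the square gives, for all $\beta$ and $\gamma$,
\[
Q(\gamma,H)-Q(\beta,H)=(\gamma-\beta)'\Sigma(H)(\gamma-\beta)+2\sum_{j=1}^p\big[(\lambda|\gamma_j|-s_j\gamma_j)-(\lambda|\beta_j|-s_j\beta_j)\big].
\]
If $\beta$ is a minimizer, the derivatives of this expression at $\gamma=\beta$ in both directions of each coordinate axis are nonnegative, which is \eqref{eq:opt}. Conversely, \eqref{eq:opt} gives $\lambda|\beta_j|=s_j\beta_j$ and $\lambda|\gamma_j|\geq s_j\gamma_j$. So \eqref{eq:gap} holds with nonnegative terms, and $\beta$ is a minimizer.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:M}]
We use the standard linearization of an estimating equation. Let $F$ be the objective in \eqref{eq:M} at $H_0$, and let $\beta_\epsilon=\beta_M(H_\epsilon)$. The objective at $H_\epsilon$ has gradient $\nabla F-\epsilon G$, which vanishes at $\beta_\epsilon$. At $b$, the map $\nabla F$ vanishes and has derivative $A$. Therefore
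\[
\epsilon\,G(\beta_\epsilon)=\nabla F(\beta_\epsilon)=(A+o(1))(\beta_\epsilon-b),
\]
where $o(1)$ is a matrix tending to zero. As $G$ is continuous at $b$, we get $(\beta_\epsilon-b)/\epsilon\to A^{-1}G(b)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $\Sigma(H)$ near $\Sigma$, the block $\Sigma_k(H)$ is positive definite. Let $\beta$ be the right-hand side of \eqref{eq:exact}, and let $s=s(\beta,H)$. By \eqref{eq:score}, $s_{1:k}=c_{1:k}$. Moreover, $\beta\to b$ and $s\to c$ as $(\Sigma(H),d(H))\to(\Sigma,0)$. Close to this limit we therefore have
\[
s_j=c_j=\lambda\sign(b_j)=\lambda\sign(\beta_j)\quad(j\leq k),\qquad \beta_j=0,\ \ |s_j|<\lambda\quad(j>k).
\]
(For $\lambda=0$ the first chain holds whatever the signs are.) So $\beta$ satisfies \eqref{eq:opt} and is a minimizer. For any minimizer $\gamma$, all terms in \eqref{eq:gap} vanish. The sum forces $\gamma_j=0$ for $j>k$, and the quadratic term then forces $\gamma=\beta$. This proves \eqref{eq:exact}.

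Now take $H=H_\epsilon$. Then $d(H_\epsilon)=\epsilon g$ and $\Sigma(H_\epsilon)\to\Sigma$, so for small $\epsilon$
\[
\frac{\beta_{LASSO}(H_\epsilon)-b}{\epsilon}=\begin{pmatrix}\Sigma_k(H_\epsilon)^{-1}g_{1:k}\\0_{p-k}\end{pmatrix},
\]
which tends to \eqref{eq:IF}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ties}]
(a) Suppose that $|c_j|=\lambda$ for some $j>k$, and let $x_0$ be the $j$th unit vector. Then the right-hand side $u$ of \eqref{eq:IF} does not depend on $y_0$. If $\beta_{LASSO}(H_\epsilon)=b+\epsilon u+o(\epsilon)$, then by \eqref{eq:score} the $j$th entry of its score is
\[
c_j+\epsilon\big(y_0-c_j-(\Sigma u)_j\big)+o(\epsilon).
\]
Choose $y_0$ so that the bracket equals $1$ if $c_j\geq0$, and $-1$ otherwise. For small $\epsilon$ this entry exceeds $\lambda$ in absolute value, contrary to \eqref{eq:opt}.

(b) Let $u_\epsilon$ minimize $u'\Sigma(H_\epsilon)u-2g'u$ over $K$. Comparison with $u=0$ shows that $u_\epsilon$ stays bounded as $\epsilon\downarrow0$. Every limit point solves the problem for $\epsilon=0$, whose solution $u_0$ is unique, so $u_\epsilon\to u_0$. By \eqref{eq:score}, the score of $b+\epsilon u_\epsilon$ at $H_\epsilon$ is $c+\epsilon v$, where $v=g-\Sigma(H_\epsilon)u_\epsilon$ is bounded.

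If $j\leq k$, or $(u_\epsilon)_j\neq0$, or $\lambda=0$, the $j$th entry of $u_\epsilon$ can be varied in both directions within $K$. Then $v_j=0$, and \eqref{eq:opt} holds in this coordinate for small $\epsilon$, by the optimality of $b$ or by the definition of $K$. In every other coordinate $b+\epsilon u_\epsilon$ vanishes. There, either $|c_j|<\lambda$, or $|c_j|=\lambda>0$ and variation in the direction of $c_j$ gives $c_jv_j\leq0$. In both cases $|c_j+\epsilon v_j|\leq\lambda$ for small $\epsilon$. Hence $b+\epsilon u_\epsilon$ minimizes $Q(\cdot,H_\epsilon)$, uniquely by \eqref{eq:gap}, and the influence function is $u_0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:red}]
Here $Q$ carries the penalty parameter $\mu$. Write $T_0=T(\cdot,H_0)=\kappa Q(\cdot,H_0)$ and $t=(\alpha-\epsilon w)/(1-\epsilon)$. Since $|r_0|\neq q_\alpha$ and $t\to\alpha$, there is a fixed ball $U$ around $b$ on which the indicator of $|y_0-x_0'\beta|\leq q_t\sigma(\beta)$ equals $w$ for all small $\epsilon$. For $\beta\in U$ we then have
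\[
H_\epsilon\big(|y-x'\beta|\leq q_t\sigma(\beta)\big)=(1-\epsilon)t+\epsilon w=\alpha.
\]
The distribution function of $|y-x'\beta|$ is strictly increasing on $[0,\infty)$, so $q(\beta,H_\epsilon)=q_t\sigma(\beta)$. By \eqref{eq:trim}, the functions $T(\cdot,H_\epsilon)$ and $\kappa Q(\cdot,M_\epsilon)$ agree on $U$.

For arbitrary $\beta$, the event $|y-x'\beta|\leq q(\beta,H_\epsilon)$ has $H_0$-probability at least $(\alpha-\epsilon)/(1-\epsilon)$. Also $a_1(\epsilon)\leq\min(1,a_w(\epsilon))$, because $C$ is increasing. Hence both functions are at least $a_1(\epsilon)T_0$ everywhere. Now $a_1(\epsilon)\to1$, their common value at $b$ tends to $T_0(b)$, and $\inf_{\beta\notin U}T_0(\beta)>T_0(b)$ by \eqref{eq:gap}. So for small $\epsilon$ both functions exceed their value at $b$ everywhere outside $U$, and they have the same minimizers. Finally, $Q(\cdot,M_\epsilon)$ has exactly one minimizer, since $\Sigma(M_\epsilon)$ is positive definite.
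\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:LTS}]
We have $a_w(0)=1$, and $C'(\alpha)=q_\alpha^2$ gives $a_w'(0)=-1-q_\alpha^2(w-\alpha)/\kappa$. Hence $\Sigma(M_\epsilon)\to\Sigma$ and
\[
\frac{d(M_\epsilon)}{\epsilon}=\frac{a_w(\epsilon)-1}{\epsilon}\,c+\frac{w}{\kappa}\,x_0(y_0-x_0'b)\longrightarrow a_w'(0)\,c+\frac{w}{\kappa}\,x_0(y_0-x_0'b).
\]
By Lemma \ref{lem:red}, $\beta_{spLTS}(H_\epsilon)$ is given by \eqref{eq:exact} with $H=M_\epsilon$. With $c=\Sigma(\beta_0-b)$, this yields \eqref{eq:IFLTS}.
\end{proof}

\begin{proof}[Examples for the boundary cases of Section \ref{sec:LTS}]
Let $p=1$ and $\Sigma=\sigma=1$.

First let $|\beta_0|=\mu>0$ and $|r_0|\neq q_\alpha$, and denote the value of \eqref{eq:IFLTS1} by $z$. Then $b=0$, and the last display gives $s(0,M_\epsilon)=\beta_0+\epsilon z+o(\epsilon)$. By \eqref{eq:opt}, the lasso functional at $M_\epsilon$ is $\sign(m)(|m|-\mu)_+/\Sigma(M_\epsilon)$ with $m=s(0,M_\epsilon)$. By Lemma \ref{lem:red}, the influence function is therefore $z$ if $z\beta_0>0$, and zero otherwise. For a small $y_0\neq0$, varying $x_0$ gives $z$ both signs. So neither branch is valid at all points.

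Next let $\lambda=\beta_0=0$ and $y_0=q_\alpha$, so that $r_0=q_\alpha$. Take $x_0>0$ so small that $\theta=2\phi(q_\alpha)q_\alpha x_0^2/\kappa<1-\alpha$. Formula \eqref{eq:IFLTS1} would require minimizers $\beta_\epsilon=\epsilon x_0q_\alpha/\kappa+o(\epsilon)$. Put $\tau(\beta)=2\Phi((y_0-x_0\beta)/\sigma(\beta))-1$, so that $\tau(0)=\alpha$ and $\tau'(0)=-2\phi(q_\alpha)x_0$. Then
\[
(1-\epsilon)\tau(\beta_\epsilon)=\alpha-\epsilon(\alpha+\theta)+o(\epsilon)
\]
lies strictly between $\alpha-\epsilon$ and $\alpha$. For $\beta$ near $\beta_\epsilon$, the quantile $q(\beta,H_\epsilon)$ is thus the atom $y_0-x_0\beta$, and
\[
T(\beta,H_\epsilon)=(1-\epsilon)C(\tau(\beta))\sigma^2(\beta)+\epsilon(y_0-x_0\beta)^2.
\]
The derivative of this function at $\beta_\epsilon$ tends to $q_\alpha^2\tau'(0)\neq0$, so $\beta_\epsilon$ is not a minimizer for small $\epsilon$.
\end{proof}

\end{document}
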